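\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bm}
\newcommand{\bx}{{\bm x}}
\newcommand{\bX}{{\bm X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\vt}{\vartheta}
\newcommand{\ve}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Copula Quantile Regression in Any Dimension:\\ Minimax Rates for Complete or Censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semiparametric copula models for quantile regression are designed to escape the curse of dimensionality, but their theory keeps the number $d$ of covariates fixed. We find the minimax rate jointly in $n$ and $d$, without logarithmic factors, in the model of De Backer, El Ghouch and Van Keilegom (2016). The copulas linking the response to each covariate have smoothness $s\ge2$, and the remaining dependence is parametric and Markovian, for instance a truncated D-vine with smooth positive pair copulas. If the covariates are informative on average, the risk passes through four regimes. It rises until $d\asymp n^{1/(s+1)}$ and then falls, and its maximum over all dimensions is exactly the bivariate rate $n^{-s/(2s+2)}$. Without this condition, uniformly consistent estimation is possible if and only if $d=o(n^{s/(s+1)})$. Under a positivity condition, conditionally independent right censoring changes none of these rates, even when the censoring law is an arbitrary unknown function of all covariates. Under arbitrarily dependent censoring the minimax rate with informative covariates is $d^{-1/2}+n^{-s}$.
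\end{abstract}

\section{Introduction}

Quantile regression, introduced by Koenker and Bassett (1978), describes how the whole distribution of a response $T$ changes with a covariate $\bX$ of dimension $d$. It is well suited to survival times, which are often right censored (Portnoy, 2003). If only smoothness of order $s$ is assumed, regression functions cannot be estimated faster than $n^{-s/(2s+d)}$ (Stone, 1982). Censoring adds a second difficulty, because the usual weighting corrections involve the conditional law of the censoring time, which is another function of $d$ variables (see Robins and Ritov, 1997).

Copulas offer one way to impose structure. Noh, El Ghouch and Bouezmarni (2013) and Noh, El Ghouch and Van Keilegom (2015) derived regression estimators from a parametric copula of $(T,\bX)$. Dette, Van Hecke and Volgushev (2014) showed that the usual families fail for non-monotone relationships. In response, De Backer, El Ghouch and Van Keilegom (2016) left the $d$ copulas of the pairs $(T,X_j)$ unspecified and kept a parametric vine only for the dependence among the covariates given $T$. Their aim was a flexible method that is free of the curse of dimensionality. Their limit theorem is for fixed $d$ and is normalised by the rate of bivariate smoothing. For censored data it also requires a faster estimator of the conditional censoring law, and hence a second regression model.

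Later work leaves open how the risk depends on $d$. Nagler and Czado (2016) obtain the bivariate rate for simplified vine densities in fixed dimension. Nagler and Vatter (2018), also in fixed dimension, point out that integrating over the response averages out part of the error, and observe a univariate rate for a vine regression estimator. Gauss and Nagler (2025) let the dimension grow, and study stepwise estimation of the vine parameters. An exponent free of $d$ does not settle the matter. Additive models have such an exponent, yet their squared risk is typically of order $d\,n^{-2s/(2s+1)}$ (Raskutti, Wainwright and Yu, 2012; Ferrere, Gamboa and Loubes, 2026).

There is also reason to expect that many covariates can help. Cook, Forzani and Rothman (2012) show this for sufficient reductions in parametric inverse regressions that are \emph{abundant}, meaning that information accumulates as predictors are added. Likewise, a latent variable can be recovered from many indicators in item response and factor copula models (Douglas, 2001; Fan and Joe, 2022). These works do not give minimax rates for conditional quantiles.

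In this paper we determine the minimax rate in the model of De Backer et al.\ for all $d$ at once. For $s=2$ and abundant covariates it equals
\[
d^{1/5}n^{-2/5},\qquad d^{-1/2}n^{-1/6},\qquad (nd)^{-2/5},\qquad n^{-2}
\]
on four successive ranges of $d$, separated at $n^{1/3}$, $n^{7/3}$ and $n^4$. So there is a hardest dimension, $d\asymp n^{1/3}$, and its cost is the bivariate rate $n^{-1/3}$. We also find the exact rate without abundance, where the curse of dimensionality returns. Neither result needs a model for the censoring law, or any smoothness of it. Finally, we show that the non-identifiability caused by dependent censoring (Tsiatis, 1975) fades at the exact rate $d^{-1/2}$.

Section 2 presents the model and the estimators. Section 3 states the conditions and the results, and Section 4 concludes. All proofs are in the Appendix.

\section{Methodology and Estimation}

\subsection{Copula-based model for complete or censored data}

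Let $(T,\bX)$ take values in $[0,1]^{1+d}$. Write $f_T$ and $f_\bX$ for the marginal densities, and $p_j(t,\cdot)$ and $F_j(t,\cdot)$ for the density and the c.d.f.\ of $X_j$ given $T=t$. In copula terms, $p_j(t,x)=c_{TX_j}(F_T(t),F_{X_j}(x))f_{X_j}(x)$. The decomposition of De Backer et al., under the simplifying assumption, states that the joint density is
\begin{equation}\label{model}
f(t,\bx)=f_T(t)\prod_{j=1}^dp_j(t,x_j)\;c_\theta\big(F_1(t,x_1),\dots,F_d(t,x_d)\big),
\end{equation}
where $\{c_\theta\}$ is a parametric family of copula densities. The unknown parameter is $\vt=(f_T,p_1,\dots,p_d,\theta)$. It ranges over the convex set $\cP$ defined by conditions (C1) and (C2) of Section 3, or over the subset $\cP_\kappa$ where (C4) also holds.

We observe $n$ independent copies of $O=(Y,\Delta,\bX)$, where $Y=\min(T,C)$, $\Delta=\ind(T\le C)$ and $C\ge0$ is a censoring time. Complete data correspond to $C\equiv1$. For censored data, De Backer et al.\ impose the decomposition on the law of $(Y,\bX)$ given $\Delta=1$. We keep it on $(T,\bX)$, so that it places no restriction on the censoring mechanism.

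Let $\pi_\bx$, $F(\cdot|\bx)$ and $m_\tau(\bx)$ be the density, the c.d.f.\ and the $\tau$-th quantile of $T$ given $\bX=\bx$. The loss of an estimator $\hat m$ is
\begin{equation}\label{loss}
\cL(\hat m)=\int\!\!\int_0^1|\hat m_\tau(\bx)-m_\tau(\bx)|\,d\tau\,f_\bX(\bx)\,d\bx .
\end{equation}
If $\hat m_\cdot(\bx)$ is the quantile function of a density $\nu_\bx$, the inner integral is the Wasserstein distance $W_1(\nu_\bx,\pi_\bx)$. Two bandwidths appear throughout:
\begin{equation}\label{bw}
h_0=n^{-1/(2s+2)},\qquad h=\min\big\{(\sqrt d/n)^{1/(2s+1)},\,h_0\big\}.
\end{equation}
They coincide exactly when $d\ge h_0^{-2}=n^{1/(s+1)}$.

\subsection{A preliminary estimator}\label{s:pilot}

Split the sample into three parts of size $\lfloor n/3\rfloor$, and let $\PP_n$ be the average over the part in use. Below, $M_1,M_2,M_3$ are large constants and $w_0$ is a small one. They are fixed in the Appendix.

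We first need a way to choose among densities without knowing the censoring law. For a density $g$ of $(T,\bX)$ put
\[
\Lambda_g(O)=g(Y,\bX)^\Delta\Big(\int_Y^1g(t,\bX)\,dt\Big)^{1-\Delta},\qquad
U(g,g')=\PP_n\,\frac{\sqrt{\Lambda_{g'}}-\sqrt{\Lambda_g}}{\sqrt{\Lambda_{g'}}+\sqrt{\Lambda_g}},
\]
with $0/0=0$. To \emph{select} from a finite family means to minimise $\max_{g'}U(g,g')$ over $g$. This is the $\rho$-estimator of Baraud and Birg\'e (2018). A factor that depends on $\bx$ alone and is common to all candidates cancels, so it need not be known.

Let $\cS_u$ be the space of functions on $[0,1]$ that are polynomials of degree less than $s$ on each of $\lceil1/u\rceil$ equal cells. Let $\Pi(\cdot,\cdot)$ be the kernel of the orthogonal projection onto $\cS_{h_0}$. With $q$ the Markov order in (C2), put $N_j=\{\max(1,j-q),\dots,j\}$. In the Hilbert space $\HH=\bigoplus_{j}\{L_2([0,1])\oplus L_2([0,1]^{N_j})\}$ define
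\[
\mu_t(\vt)=\big(p_j(t,\cdot),\ \PP(\bX_{N_j}\le\cdot\,|\,T=t)\big)_{j\le d},\qquad
\Phi(\bx)=\big(\Pi(x_j,\cdot),\ \ind(\bx_{N_j}\le\cdot)\big)_{j\le d}.
\]
The first part of the sample is used as follows.
\begin{itemize}
\item[(1)] Select $\vt^{(1)}$ from a minimal $h_0^s$-net of $\cP$, where the distance is the largest supremum distance between components.
\item[(2)] Using only uncensored observations, regress $\Phi(\bX_i)$ on $Y_i$ by least squares over $\cS_{h_0}$, and call the fit $\check\mu_t$. Set $\check\mu=0$ if the Gram matrix $\PP_n[\Delta\,\bm b(Y)\bm b(Y)^{\mathsf T}]$ of an orthonormal basis $\bm b$ of $\cS_{h_0}$ has an eigenvalue outside $[g_0/(2L),2L]$. Here $L$ and $g_0$ are the constants in (C1) and (C3).
\item[(3)] Let $\bar\mu_t$ be the projection of $\mu_t(\vt^{(1)})$ onto the ball with centre $\check\mu_t$ and radius $M_1$. Let $\hat\vt$ minimise $\|f_T-f_T^{(1)}\|_2^2+\int\|\mu_t(\vt)-\bar\mu_t\|_\HH^2\,dt$ over $\cP$, or over $\cP_\kappa$ if (C4) is assumed.
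\end{itemize}
Step (1) handles censoring correctly, but it only controls a Hellinger distance, which saturates in high dimension. Step (2) ignores censoring, but its selection bias, accumulated over all covariates, is bounded uniformly in $d$. Step (3) combines the two. Objects computed from $\hat\vt$ are written $\hat f$, $\hat\pi_\bx$, $\hat F(\cdot|\bx)$, and so on.

\subsection{Estimator for moderate dimension}\label{s:low}

Suppose that $d\le h_0^{-2}$. A \emph{direction} is a tuple $\delta=(\delta_0,\dots,\delta_d,\delta^\theta)$ of bounded perturbations of the components of $\vt$, with $\int\delta_0=0$ and $\int\delta_j(t,x)\,dx=0$ for $j\ge1$. Write $\dot\ell\delta$ for the derivative of $\log f$ in the direction $\delta$. Let $V$ be the space of these derivatives at $\hat\vt$ for $\delta_0\in\cS_h$ and $\delta_j\in\cS_h\otimes\cS_h$. For a function $g(t,\bx)$ put
\begin{align*}
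\cA g(O)&=\Delta\,g(Y,\bX)+(1-\Delta)\frac{\int_Y^1g(t,\bX)\hat f(t,\bX)\,dt}{\int_Y^1\hat f(t,\bX)\,dt},\\
\Gamma g(t,\bx)&=\int\{\ind(u\le t)-\hat F(t|\bx)\}\,g(u,\bx)\,\hat\pi_\bx(u)\,du .
\end{align*}
On the second part of the sample compute
\begin{equation}\label{onestep}
\hat v\in\arg\min_{v\in V}\PP_n(1-\cA v)^2,\qquad
\hat m_\tau(\bx)=\int_0^1\ind\big\{\hat F(t|\bx)+\Gamma\hat v(t,\bx)<\tau\big\}\,dt .
\end{equation}
The first formula is a scoring step in the form of Berndt et al.\ (1974). The second is the rearrangement of Chernozhukov, Fern\'andez-Val and Galichon (2010).

\subsection{Estimator for high dimension}\label{s:high}

Suppose that $d>h_0^{-2}$. Without (C4) we simply use the quantiles of $\hat\pi_\bx$. Under (C4) one can do much better. The error in the estimate of $\partial_t\log f(t,\bx)$ is a sum of $d$ terms. Given $T=t$, their fluctuations partly cancel but their means may add up. The sum of the means is a single function of $t$, and we estimate it separately.
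\begin{itemize}
\item[(1)] Extend each $\hat p_j(\cdot,x)$ beyond $[0,1]$ by a linear reflection that preserves constants and $C^s$ smoothness. Convolve in $t$, at bandwidth $h_0$, with a smooth compactly supported kernel that reproduces polynomials of degree less than $s$. Call the result $\tilde p_j$, and let $\tilde f$ be (\ref{model}) at $(\hat f_T,\tilde p_1,\dots,\tilde p_d,\hat\theta)$. Put $\tilde\psi=\partial_t\log\tilde f$ and $\tilde S=\tilde\psi-(\log\hat f_T)'$.
\item[(2)] Let $t_\vt(\bx)$ minimise $Q_\vt(u,\bx)=\sum_j\{\|p_j(u,\cdot)\|_2^2-2p_j(u,x_j)\}$ over $u\in[0,1]$, and put $I(\bx)=\{t\in[0,1]:|t-t_{\hat\vt}(\bx)|\le w_0\}$. For $b$ in
\[
\cB=\{b:\ \|b\|_\infty\le M_2dh_0,\ \|b\|_{C^s}\le M_2d\},
\]
let $\nu_\bx^b$ be the density on $I(\bx)$ with logarithmic derivative $\tilde\psi(\cdot,\bx)-b$.
\item[(3)] Use the second part of the sample. Call a dyadic interval \emph{full} if each of its $2\lceil s\rceil$ equal subintervals contains an uncensored $Y_i$. Given $t$, take the shortest full interval containing $t$, and pick the uncensored observation of smallest index in every second subinterval. Evaluate at $t$ the polynomial that interpolates the corresponding $\lceil s\rceil$ points $(Y_i,\tilde S(Y_i,\bX_i))$. Use the value $0$ if there is no such interval. Let $\check b$ be the $L_2$ projection of the resulting function onto $\cB$.
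\item[(4)] If $d\ge n^{2s}$, set $\hat b=\check b$. Otherwise put $\varrho=(nd)^{-s/(2s+1)}$ and take a minimal $d\varrho$-net, in supremum norm, of $\cB'=\{b\in\cB:\|b-\check b\|_2\le M_3\sqrt d\}$. With the third part of the sample, select $\hat b$ from this net, the candidate densities being $f_\bX(\bx)\nu_\bx^b(t)$.
\end{itemize}
The estimator $\hat m_\tau(\bx)$ is the $\tau$-th quantile of $\nu_\bx^{\hat b}$. In every case $\hat m_\tau(\bx)$ is nondecreasing in $\tau$, and the censoring law is never estimated.

\section{Asymptotic Properties}

For $r=k+\alpha$ with $k$ an integer and $0<\alpha\le1$, let $\|g\|_{C^r}$ be the maximum of the supremum norms of the derivatives of $g$ up to order $k$ and of the $\alpha$-H\"older constants of those of order $k$. Fix $s\ge2$, $L\ge2$, $K\ge1$, $g_0\in(0,1]$, $\kappa>0$ and an integer $q\ge0$. None of them depends on $n$ or $d$.
\begin{itemize}
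\item[(C1)] The functions $f_T,p_1,\dots,p_d$ are at least $1/L$ and have $C^s$ norm at most $L$.
\item[(C2)] We have $\theta=(\theta_1,\dots,\theta_d)$, where $\theta_j$ ranges over a product of at most $K$ (possibly zero) nondegenerate closed subintervals of $[-K,K]$. The family contains the independence copula, and:
\begin{itemize}
\item[(i)] $c_\theta(\bm u)=\prod_jk_j(\bm u_{N_j};\theta_{N_j})$, with $\int k_j\,du_j=1$;
\item[(ii)] the margin of $c_\theta$ on $N_j$, with density $c_\theta^{(j)}$ and c.d.f.\ $C_\theta^{(j)}$, depends on $\theta$ only through $\theta_{N_j}$, and $\log k_j$ and $\log c^{(j)}$ have $C^{s+2}$ norm at most $K$ in $(\bm u,\theta)$;
\item[(iii)] $|\theta-\theta'|^2\le K\sum_j\|C_\theta^{(j)}-C_{\theta'}^{(j)}\|_2^2$.
\end{itemize}
\item[(C3)] $C$ is independent of $T$ given $\bX$, and $\PP(C\ge1|\bX)\ge g_0$.
\item[(C4)] $d^{-1}\sum_j\|p_j(t,\cdot)-p_j(t',\cdot)\|_2^2\ge\kappa(t-t')^2$ for all $t,t'\in[0,1]$.
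\end{itemize}

Condition (C1) holds, for some $L$, when the marginal densities and the copula densities $c_{TX_j}$ are uniformly $C^s$ and bounded away from zero. Condition (C2) says that the covariates form a Markov chain of order $q$ given $T$. It covers D-vines truncated at level $q$ and built from a smooth, positive, identifiable family that has nonsingular Fisher information and contains independence. The Frank family on a compact interval around zero is an example. Indeed, if $\theta_j$ collects the edges whose right end is $j$, the margin on $N_j$ is itself a D-vine, and (iii) follows by compactness. For fixed $d$ one may take $q=d-1$ and put all parameters in $\theta_1$, so that no particular structure is required.

Condition (C3) is conditional independence together with sufficient follow-up. It allows the law of $C$ to be any measurable function of $\bx$ subject to the bound $g_0$. Condition (C4) expresses abundance. It holds, for example, if a fixed proportion of the functions $t\mapsto\E(X_j|T=t)$ have slopes bounded away from zero. The other covariates may be irrelevant or related to $T$ in a non-monotone way, and it need not be known which are which.

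As in Stone (1982), rates are measured in probability. For $\eta\in(0,1)$ let
\[
\cR_\eta(n,d)=\inf\Big\{r:\ \inf_{\hat m}\ \sup\ \PP\big(\cL(\hat m)>r\big)\le\eta\Big\},
\]
where the supremum is over all laws of $(T,\bX,C)$ that satisfy (\ref{model}) and the stated conditions. In all statements $\kappa\le\kappa_0$ and $\eta\le\eta_0$, for positive $\kappa_0,\eta_0$ depending only on $s$. These two restrictions are used only for the lower bounds. The threshold $n_0$ and the constants hidden in $\asymp$ depend only on $s,L,K,q,g_0,\kappa,\eta$.

\begin{theorem}\label{main}
Under (C1)--(C4), for all $n\ge n_0$ and all $d\ge1$,
\[
\cR_\eta(n,d)\asymp
\begin{cases}
(\sqrt d/n)^{s/(2s+1)}, & 1\le d\le n^{1/(s+1)},\\[2pt]
d^{-1/2}\,n^{-(s-1)/(2s+2)}, & n^{1/(s+1)}\le d\le n^{(3s+1)/(s+1)},\\[2pt]
(nd)^{-s/(2s+1)}, & n^{(3s+1)/(s+1)}\le d\le n^{2s},\\[2pt]
n^{-s}, & d\ge n^{2s}.
\end{cases}
\]
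The estimators of Section 2 attain this rate. The lower bound holds already for complete data, with $T$ known to be uniform and the covariates known to be independent given $T$.
\end{theorem}

The first line increases with $d$, and the others do not. This gives the following.

\begin{corollary}
Under (C1)--(C4) and for $n\ge n_0$, $\ \sup_{d\ge1}\cR_\eta(n,d)\asymp n^{-s/(2s+2)}$. This order is reached when $d\asymp n^{1/(s+1)}$, and only then.
\end{corollary}

The four regimes can be read as follows. Under (C4) the law of $T$ given $\bX$ has width of order $d^{-1/2}$. A quantile therefore depends on $p_j(t,x_j)$ through averages over a window in $t$ that contains about $n/\sqrt d$ observations, and the first line is the univariate rate for that sample size. Once the window is narrower than $h_0$, what matters is the derivative $\partial_tp_j$. It is estimated at rate $h_0^{s-1}$, and this gives the second line. In this regime the error does not grow with $d$ even relative to the width $d^{-1/2}$, although $d$ may exceed $n^2$. The third line is the cost of one function of $t$, common to all covariates, that is observed at $n$ points with noise $d^{-1/2}$. The last line is the error of interpolating that function.

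The next result shows that (C4) cannot be dropped.

\begin{theorem}\label{general}
Under (C1)--(C3), for all $n\ge n_0$ and all $d\ge1$, with $h$ as in (\ref{bw}),
\[
\cR_\eta(n,d)\asymp\min\{1,\ \sqrt d\,h^s\}.
\]
In particular the rate is $n^{-s/(2s+1)}$ for fixed $d$, and $\cR_\eta(n,d)\to0$ if and only if $d=o(n^{s/(s+1)})$. The lower bound holds already for complete data.
\end{theorem}

Lastly, we allow any dependence between $C$ and $(T,\bX)$, and replace (C3) by the weaker condition
\begin{itemize}
\item[(C3$'$)] $\PP(\Delta=1|T)\ge g_0$.
\end{itemize}

\begin{theorem}\label{dependent}
Let $g_0<1$. Under (C1), (C2), (C3$\,'$) and (C4), for all $n\ge n_0$ and all $d\ge1$,
\[
\cR_\eta(n,d)\asymp d^{-1/2}+n^{-s}.
\]
\end{theorem}

Thus many informative covariates restore consistency under dependent censoring. For $d\le n^{2s}$ the conditional law can be located to within the order of its own width, and no better.

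\section{Conclusion}

With abundant covariates, the semiparametric copula model is free of the curse of dimensionality in a strong sense: no number of covariates makes quantile regression harder than estimating one bivariate density. Without abundance, it can accommodate only $o(n^{s/(s+1)})$ covariates. In both cases conditionally independent censoring costs a constant factor and requires no second model.

The results have limits. They concern the loss (\ref{loss}), which is integrated over quantile levels and covariates. Conditions (C1) and (C2) exclude copulas with unbounded densities, such as the Gaussian one, and untruncated vines in growing dimension. The estimators use $\eta$ and the constants of the model, and they search over large nets. We do not claim that they are adaptive or computationally efficient.

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{theorem}{0}

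Constants hidden in $\lesssim$ depend only on $s,L,K,q,g_0,\kappa,\eta$, and on the order $k$ of a moment when one appears. We assume that $n$ exceeds such a constant. The letter $c$ denotes small positive constants, and $O_p$ is uniform in $d$ and over the model. Norms $\|\cdot\|_r$ refer to Lebesgue measure, and $H^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$.

Let $P_t$, $\E_t$ and $\V_t$ refer to the law of $\bX$ given $T=t$. Its log-density is $\sum_j\ell_j$, where
\[
\ell_j(t,\bx)=\log p_j(t,x_j)+\log k_j\big((F_i(t,x_i))_{i\in N_j};\theta_{N_j}\big).
\]
The density $f_{N_j}(t,\cdot)$ of $\bX_{N_j}$ under $P_t$ equals $\prod_{i\in N_j}p_i$ times $c_\theta^{(j)}((F_i)_{i\in N_j})$. It is bounded above and below, and is uniformly $C^s$ in $t$. For a direction $\delta$ put
\[
|\delta|_t^2=\sum_{j=1}^d\|\delta_j(t,\cdot)\|_2^2+|\delta^\theta|^2,\qquad \|\delta\|^2=\|\delta_0\|_2^2+\int_0^1|\delta|_t^2\,dt .
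\]
We have $\dot\ell\delta=\delta_0/f_T+\sum_j\dot\ell_j\delta$, where the sum is centred under $P_t$ and
\begin{equation}\label{score}
|\dot\ell_j\delta(t,\bx)|\lesssim|\delta_j(t,x_j)|+\sum_{i\in N_j}\big(\|\delta_i(t,\cdot)\|_2+|\delta_i^\theta|\big).
\end{equation}
We shall use the elementary bounds, the first valid for any $t_0$,
\begin{equation}\label{elem}
W_1(\pi,\nu)\le\int|t-t_0|\,|\pi(t)-\nu(t)|\,dt,\qquad \int\|\pi_\bx-\pi'_\bx\|_1f_\bX(\bx)\,d\bx\le2\|f-f'\|_1 .
\end{equation}
We also use that a bounded subset of $C^s([0,1]^k)$ has $u$-nets in supremum norm of log-cardinality $\lesssim u^{-k/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

\subsection*{Preliminary lemmas}

\begin{lemma}\label{l:mix}
Let $\vt\in\cP$ and $G=\sum_jg_j(\bX_{N_j})$. Then $\V_tG\lesssim\sum_j\|g_j\|_2^2$ and $\log\E_te^{G-\E_tG}\lesssim\sum_j\|g_j\|_\infty^2$.
\end{lemma}

\begin{proof}
Under $P_t$ the blocks $\bX_{N_j}$ form a Markov chain. Its $(q+1)$-step kernel dominates $c$ times the marginal law of the target block. It is therefore a mixture of that law, with weight $c$, and of a kernel that maps marginal to marginal. Hence it contracts centred functions by $1-c$ in $L_r(P_t)$, for $r\in\{2,\infty\}$. The increments $Z_i$ of the martingale $\E_t(G|X_1,\dots,X_i)$ thus satisfy $\|Z_i\|_{L_r}\lesssim\sum_{j\ge i}(1-c)^{(j-i)/(q+1)}\|g_j\|_r$. Young's inequality gives $\sum_i\|Z_i\|_{L_r}^2\lesssim\sum_j\|g_j\|_r^2$. Conclude by orthogonality for $r=2$ and by Hoeffding's lemma for $r=\infty$.
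\end{proof}

For $y=(y_j,y_j')_j\in\HH$ put $g_y(\bx)=\sum_j\{y_j(x_j)+\int y_j'(\bm z)\ind(\bx_{N_j}\le\bm z)\,d\bm z\}$. By Lemma \ref{l:mix},
\begin{equation}\label{gy}
\langle y,\mu_t(\vt)\rangle=\E_tg_y(\bX),\qquad \V_tg_y(\bX)\lesssim\|y\|_\HH^2 .
\end{equation}

\begin{lemma}\label{l:geo}
For $\vt,\vt'\in\cP$ and any direction $\delta$:
\begin{itemize}
\item[(i)] $\|\mu_t(\vt)-\mu_t(\vt')\|_\HH\asymp|\vt-\vt'|_t$;
\item[(ii)] $\V_t(\dot\ell\delta)\asymp|\delta|_t^2$ and $\E(\dot\ell\delta)^2\asymp\|\delta\|^2$;
\item[(iii)] $\min(1,|\vt-\vt'|_t)\lesssim H(P_t,P'_t)\lesssim|\vt-\vt'|_t$ and $H(f,f')\lesssim\|\vt-\vt'\|$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The c.d.f.\ of $\bX_{N_j}$ is $C_\theta^{(j)}((F_i)_{i\in N_j})$. Replacing each $F_i$ by $F_i'$ changes it by at most $\sum_{i\in N_j}\|(p_i-p'_i)(t,\cdot)\|_2$. Replacing $\theta$ by $\theta'$ changes it in $L_2$ by an amount of order $\|C^{(j)}_\theta-C^{(j)}_{\theta'}\|_2$, because the $p_i$ are bounded above and below. Now apply (C2)(ii) and (iii). No smoothness of the $p_i$ is used.

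(ii) The upper bound for $\V_t$ follows from (\ref{score}) and Lemma \ref{l:mix}. Let $\dot\mu$ be the derivative of $\mu_t$ in the direction $\delta$. Then $\|\dot\mu\|_\HH\gtrsim|\delta|_t$, by (i) for interior $\theta$ and by continuity otherwise. Differentiating (\ref{gy}) gives
\[
\langle y,\dot\mu\rangle=\mathrm{Cov}_t(g_y,\dot\ell\delta)\lesssim\|y\|_\HH\,\V_t(\dot\ell\delta)^{1/2}.
\]
Take $y=\dot\mu$. The second claim follows since $\E_t\dot\ell\delta=\delta_0/f_T$.

(iii) For the upper bounds, integrate (ii) along the segment from $\vt$ to $\vt'$. For the lower bound let $a=\|\mu_t(\vt')-\mu_t(\vt)\|_\HH$, and let $y$ be the unit vector along this difference. By Cauchy--Schwarz and (\ref{gy}),
\[
a=\int(g_y-\E_tg_y)\,d(P_t'-P_t)\lesssim H(P_t,P_t')\,(1+a).\qedhere
\]
\end{proof}

\begin{lemma}\label{l:sel}
Under (C3), the density $\hat g$ selected from a finite family $\mathcal N$ satisfies
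\[
\E H^2(f,\hat g)\lesssim\min_{g\in\mathcal N}H^2(f,g)+(1+\log|\mathcal N|)/n .
\]
\end{lemma}

\begin{proof}
If $(T,\bX)$ has density $g$ and is censored by the true mechanism, then $O$ has density $\Lambda_g$ with respect to a fixed measure. This measure is $\PP(C\ge y|\bx)\,dy\,d\bx$ on $\{\Delta=1\}$ and $\PP(C\in dy|\bx)\,d\bx$ on $\{\Delta=0\}$. Put $H_g=H(\Lambda_f,\Lambda_g)$. Restriction to $\{\Delta=1\}$ and data processing give $g_0H^2(f,g)\le H_g^2\le H^2(f,g)$.

By Proposition 3 of Baraud and Birg\'e (2018), each summand of $U(g,g')$ has mean at most $4H_g^2-\frac38H_{g'}^2$ and second moment at most $3\sqrt2(H_g^2+H_{g'}^2)$. It is also bounded by one. Let $g^*$ minimise $H_g$. By Bernstein's inequality, with probability at least $1-e^{-z}$ we have $U(g^*,g)\le B-H_g^2/4$ for all $g$, where $B\lesssim H_{g^*}^2+(\log|\mathcal N|+z)/n$. Since $U$ is antisymmetric, $H_{\hat g}^2/4-B\le U(\hat g,g^*)\le\max_gU(g^*,g)\le B$. Integrate over $z$.
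\end{proof}

\begin{lemma}\label{l:conc}
For $\vt\in\cP$, $\E\|\pi_\bX\|_\infty\lesssim\sqrt d$. For $\vt\in\cP_\kappa$ there is a random variable $Z\ge0$ with $\E Z^k\lesssim d^{k/2}$ for every $k$ and
\begin{equation}\label{Q}
Q_\vt(u,\bX)-Q_\vt(T,\bX)\ge\kappa d(u-T)^2-Z|u-T|\quad\text{for all }u .
\end{equation}
In particular $\E|T-t_\vt(\bX)|^k\lesssim d^{-k/2}$.
\end{lemma}

\begin{proof}
We have $\|\pi_\bx\|_\infty\le1+\int|\partial_t\pi_\bx|$, and $\E\int|\partial_t\pi_\bX|=\E|\partial_t\log f(T,\bX)|\lesssim\sqrt d$ by Lemma \ref{l:mix}. Given $T=t$, the left side of (\ref{Q}) has mean $\sum_j\|p_j(u,\cdot)-p_j(t,\cdot)\|_2^2\ge\kappa d(u-t)^2$. The centred process $W(u)=Q_\vt(u,\bX)-\E_tQ_\vt(u,\bX)$ is Lipschitz with constant $Z=|W'(0)|+\int|W''|$. Since $s\ge2$, $W'(0)$ and, for almost every $u$, $W''(u)$ are centred sums of $d$ bounded terms. Lemma \ref{l:mix} and Minkowski's inequality bound the moments of $Z$. Finally, $u=t_\vt(\bX)$ gives $|t_\vt(\bX)-T|\le Z/(\kappa d)$.
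\end{proof}

\begin{lemma}\label{l:pilot}
Let $\vt\in\cP$ and let $M_1$ be large enough. Under (C3$\,'$), $\|\check\mu_t-\mu_t(\vt)\|_\HH\le M_1+\xi(t)$, where $\xi\ge0$ and $\E\int\xi^2\lesssim dh_0^{2s}$. Under (C3), if $\vt$ lies in the set used in step (3), then $\E\|\hat\vt-\vt\|^2\lesssim dh_0^{2s}$.
\end{lemma}

\begin{proof}
Under (C3$'$), the law $P_t^u$ of $\bX$ given $T=t$ and $\Delta=1$ satisfies $P_t^u\le P_t/g_0$. For a unit vector $y$, $\langle y,\Phi(\cdot)\rangle$ is of the form $g_{\bar y}$ with $\|\bar y\|_\HH\le1$. So by (\ref{gy}),
\[
|\langle y,\E_t^u\Phi-\E_t\Phi\rangle|\le g_0^{-1}\E_t|g_{\bar y}-\E_tg_{\bar y}|\lesssim1 .
\]
Moreover $\|\E_t\Phi-\mu_t\|_\HH\lesssim\sqrt dh_0^s$ and $\|\Phi\|_\HH^2\lesssim d/h_0$. On each cell, $t\mapsto\mu_t$ is within $O(\sqrt dh_0^s)$ of a polynomial of degree less than $s$.

The uncensored times have a sub-density between $g_0/L$ and $L$. By Bernstein's inequality on each cell, the eigenvalue condition fails with probability $\lesssim h_0^{-1}e^{-cnh_0}$. This is negligible, as $\|\mu_t\|_\HH^2\lesssim d$. When the condition holds, $\check\mu_t=\sum_iW_i(t)\Phi(\bX_i)$. The weights depend only on the pairs $(Y_i,\Delta_i)$, vanish outside the cell of $t$, reproduce polynomials, and satisfy $\sum|W_i|\lesssim1$ and $\sum W_i^2\lesssim1/(nh_0)$. Given these pairs, the bias is thus at most $M_1+O(\sqrt dh_0^s)$ and the variance is $\lesssim d/(nh_0^2)=dh_0^{2s}$. This proves the first claim.

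The net in step (1) has log-cardinality $\lesssim dh_0^{-2}=ndh_0^{2s}$. Lemmas \ref{l:geo} and \ref{l:sel} give $\E H^2(f,f^{(1)})\lesssim dh_0^{2s}$. Since
\[
H^2(f,f^{(1)})=H^2(f_T,f_T^{(1)})+\int(f_Tf_T^{(1)})^{1/2}H^2(P_t,P_t^{(1)})\,dt,
\]
the same bound holds for $\E\|f_T^{(1)}-f_T\|_2^2$ and for $\E\int\min\{1,\|\mu_t(\vt^{(1)})-\mu_t\|_\HH^2\}\,dt$. The point $\mu_t$ is within $\xi(t)$ of the ball in step (3), and projection onto a ball is a contraction. Hence
\[
\|\bar\mu_t-\mu_t\|_\HH\le\xi(t)+\min\{2M_1,\|\mu_t(\vt^{(1)})-\mu_t\|_\HH\}.
\]
The criterion of step (3) therefore has mean $\lesssim dh_0^{2s}$ at the true $\vt$. The triangle inequality and Lemma \ref{l:geo}(i) finish the proof.
\end{proof}

\subsection*{Proof of Theorems \ref{main} and \ref{general}: upper bounds}

Condition on the first part of the sample and put $\delta=\vt-\hat\vt$. By Lemma \ref{l:pilot}, outside an event of probability $\eta/3$,
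\begin{equation}\label{event}
\|\delta\|\lesssim\ve_0:=\sqrt d\,h_0^s .
\end{equation}
We assume this from now on. Put $e_j=\|\delta_j\|_2+|\delta^\theta_j|$ and $\bar e_j=\|\delta_j\|_\infty+|\delta_j^\theta|$ for $0\le j\le d$, with $\delta_0^\theta=0$. Taylor approximation on squares of side about $u\in(0,1]$, and the equivalence of norms on polynomials, give
\begin{equation}\label{interp}
\|\delta_j\|_\infty\lesssim u^{-1}\|\delta_j\|_2+u^s,\qquad\|\partial_t\delta_j\|_2\lesssim u^{-1}\|\delta_j\|_2+u^{s-1}.
\end{equation}
By (\ref{elem}) and Lemma \ref{l:geo}(iii), the quantiles of $\hat\pi_\bx$ have loss $\lesssim\min(1,\ve_0)$. This is the upper bound of Theorem \ref{general} for $d>h_0^{-2}$. Two cases remain.

\subsubsection*{The case $d\le h_0^{-2}$}

Put $\ve=\sqrt dh^s$. Let $\lambda=d^{-1/2}$ under (C4), and $\lambda=1$ otherwise. We show that (\ref{onestep}) has loss $O_p(\lambda\ve)$, which is the claim of both theorems. Put $z=\sqrt dh_0\le1$, $\sigma=\sqrt dh_0^{s^2/(s+1)}$ and $J=dh^{-2}$. Direct computation gives $\ve=z^{s/(2s+1)}\ve_0\ge z\ve_0$ and $\ve_0^{2/3}\sigma^{4/3}=z\ve_0h_0^{\{3s-7+4/(s+1)\}/3}$. The last exponent is positive for $s\ge2$. Hence
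\begin{equation}\label{rel}
\ve_0\le\sigma\le h_0^{1/(s+1)},\qquad\ve_0^2\le\ve_0\sigma\le\ve_0^{2/3}\sigma^{4/3}\le\ve,\qquad J/n=\ve h^{s-1}.
\end{equation}
Let $\hat\E$ and the norms $\|\cdot\|_{(k)}=(\hat\E|\cdot|^k)^{1/k}$ refer to the law under which $(T,\bX)$ has density $\hat f$ and the censoring mechanism is the true one. Then $\cA g=\hat\E(g|O)$. With $\rho=f/\hat f-1$, the true law of $O$ has density $1+\cA\rho$ with respect to this law.

\emph{Step 1: the likelihood ratio is close to $V$.} By (\ref{interp}) with $u=h_0^{s/(s+1)}$, we have $\sum_j\bar e_j^2\lesssim\sigma^2$. A second-order expansion of $\log f_T$ and of each $\ell_j$ at $\hat\vt$ gives $D:=\log(f/\hat f)=\dot\ell\delta+R$, with
\[
\|R\|_\infty\lesssim\sum_j\bar e_j^2\lesssim\sigma^2,\qquad\|R\|_{(2)}\lesssim\sum_je_j\bar e_j\lesssim\ve_0\sigma\le\ve .
\]
By Lemmas \ref{l:mix} and \ref{l:geo}(ii), $D$ has sub-Gaussian tails at scale $\sigma$, and $\|D\|_{(2)}\lesssim\ve_0$. H\"older's inequality and (\ref{rel}) give $\|D\|_{(4)}^2\le\|D\|_{(2)}^{2/3}\|D\|_{(8)}^{4/3}\lesssim\ve$.

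Let $v\in V$ be the score in the direction obtained by projecting $\delta_0$ onto $\cS_h$ and each $\delta_j$ onto $\cS_h\otimes\cS_h$. These projections preserve the zero integrals and are bounded in $L_2$ and $L_\infty$. The argument just given therefore also applies to $v$, and $\|v-\dot\ell\delta\|_{(2)}\lesssim\sqrt dh^s=\ve$. Next, $|\rho|\le|D|e^{|D|}$ and $|\rho-D|\le D^2e^{|D|}$. The event $|D|>1$ has probability at most $2e^{-c/\sigma^2}$, which is smaller than any power of $n$. Altogether, for every $k$,
\begin{equation}\label{rho}
\|\rho-v\|_{(2)}+\|\rho\|_{(4)}^2+\|v\|_{(4)}^2\lesssim\ve,\qquad\|\rho\|_{(k)}\lesssim\sigma .
\end{equation}

\emph{Step 2: expansion of $\hat v$.} Let $\phi=\dot\ell\gamma\in V$ have $\|\phi\|_{(2)}=1$, so that $\|\gamma\|\asymp1$ by Lemma \ref{l:geo}(ii). Put $\bar\phi(t)=|\gamma_0(t)|+|\gamma|_t$. Functions in $\cS_h$ satisfy $\|\cdot\|_\infty\lesssim h^{-1/2}\|\cdot\|_2$, so (\ref{score}) gives
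\begin{equation}\label{env}
|\phi(t,\bx)|\lesssim\sqrt{d/h}\;\bar\phi(t),\qquad\|\bar\phi\|_2\lesssim1,\qquad\|\phi\|_\infty^2\lesssim J .
\end{equation}
By (C3), $g_0\le\hat\E(\Delta\phi^2)\le\hat\E(\cA\phi)^2\le1$. The event $|\cA\rho|>1/2$ contributes $O(J\sigma^k)$, for every $k$, to $\hat\E(\cA\phi)^2$ and to $\E(\cA\phi)^2=\hat\E\{(\cA\phi)^2(1+\cA\rho)\}$. Hence $\E(\cA\phi)^2\asymp1$.

Let $\bm\phi$ be an orthonormal basis of $V$, and identify elements of $V$ with their coefficient vectors. Put $\bm B=\cA\bm\phi$, $\Sigma=\E\bm B\bm B^{\mathsf T}$ and $\hat\Sigma=\PP_n\bm B\bm B^{\mathsf T}$. We have shown that $|\bm B|^2\lesssim J$ and that the eigenvalues of $\Sigma$ are of order one. As $\dim V\lesssim J=o(n/\log n)$, the matrix Bernstein inequality (Tropp, 2012) gives $\|\hat\Sigma-\Sigma\|_{\rm op}=O_p(\sqrt{J\log n/n})$. The normal equations read
\[
\hat\Sigma(\hat v-v)=(\PP_n-\E)\bm B+\E\{\bm B(1-\cA v)\}-(\PP_n-\E)(\bm B\,\cA v).
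\]
The first term is $O_p(\sqrt{J/n})$. Since $\hat\E\bm B=0$, the second equals $\hat\E[\bm B\{\cA(\rho-v)-\cA v\,\cA\rho\}]$, whose norm is at most $\|\rho-v\|_{(2)}+\|v\|_{(4)}\|\rho\|_{(4)}\lesssim\ve$. The third has mean square $\lesssim J\|v\|_{(2)}^2/n\lesssim\ve^2$. Since $J\sqrt{\log n}/n\lesssim\ve$, we obtain
\begin{equation}\label{lin}
\|\hat v-v-\zeta\|_{(2)}=O_p(\ve),\qquad\zeta=\Sigma^{-1}(\PP_n-\E)\bm B .
\end{equation}
The vector $\zeta$ is centred, and its covariance matrix has operator norm $\lesssim1/n$. Also $\|\hat v\|_{(2)}=O_p(\sqrt\ve)$.

\emph{Step 3: the quantiles.} Put $\bar\rho(\bx)=\int\rho(t,\bx)\hat\pi_\bx(t)\,dt$. Then $f_\bX=(1+\bar\rho)\hat f_\bX$ and $f_\bX(F-\hat F)=\hat f_\bX\,\Gamma\rho$. Fubini's theorem gives $\int|\hat m_\tau-m_\tau|\,d\tau\le\int|\hat F+\Gamma\hat v-F|\,dt$. With $N(g)=\hat\E\int|\Gamma g(t,\bX)|\,dt$, it follows that
\[
\cL(\hat m)\le N\big((1+\bar\rho)\hat v-\rho\big)\le N(\hat v-\zeta-\rho)+N(\bar\rho\hat v)+N(\zeta).
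\]
Let $T'$ be an independent copy of $T$ given $\bX$. We have $\|T-t_{\hat\vt}(\bX)\|_{(4)}\lesssim\lambda$, by Lemma \ref{l:conc} under (C4) and trivially otherwise. So
\[
N(g)\le\hat\E\{|T-T'|\,|g(T,\bX)|\}\lesssim\lambda\|g\|_{(4/3)} .
\]
By (\ref{rho}), (\ref{lin}) and $\|\bar\rho\hat v\|_{(4/3)}\le\|\rho\|_{(4)}\|\hat v\|_{(2)}$, the first two terms are $O_p(\lambda\ve)$.

The term $N(\zeta)$ is where integration over the response helps. For fixed $(t,\bx)$, the covariance bound, (\ref{env}) and Cauchy--Schwarz give
\[
\E|\Gamma\zeta(t,\bx)|\lesssim n^{-1/2}\sup_{\phi\in V,\ \|\phi\|_{(2)}=1}|\Gamma\phi(t,\bx)|\lesssim\Big[\frac d{nh}\,\|\hat\pi_\bx\|_\infty\,\hat F(t|\bx)\{1-\hat F(t|\bx)\}\Big]^{1/2}.
\]
Let $a(\bx)^4=\int|u-t_{\hat\vt}(\bx)|^4\hat\pi_\bx(u)\,du$. By Markov's inequality $\hat F(1-\hat F)\le\min\{1,a^4/|t-t_{\hat\vt}|^4\}$, so the square root of $\hat F(1-\hat F)$ has integral at most $4a$. Cauchy--Schwarz in $\bx$ and Lemma \ref{l:conc} now yield
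\[
\E N(\zeta)\lesssim\sqrt{d/(nh)}\;d^{1/4}\lambda=\lambda\ve ,
\]
because $\sqrt d/(nh)=h^{2s}$. This completes the case.

\subsubsection*{The case $d\ge h_0^{-2}$ under (C4)}

We analyse the estimator of Section \ref{s:high}, using two known results. The first is the pair of H\"older estimates
\[
\|gg'\|_{C^r}\lesssim\|g\|_{C^r}\|g'\|_\infty+\|g\|_\infty\|g'\|_{C^r},\qquad
\|\Psi\circ g\|_{C^r}\lesssim\|\Psi\|_{C^r}\big(1+\|g\|_{C^1}^r+\|g\|_{C^r}\big),
\]
for $r\ge1$ and functions $g,g',\Psi$ on compact convex domains (H\"ormander, 1976, Appendix A). The second concerns a density $\nu$ on an interval such that $\log\nu$ is within $1$ of a function with second derivative at most $-a<0$. For every positive Lipschitz density $\pi$ on that interval,
\begin{equation}\label{lsi}
H^2(\pi,\nu)+aW_2^2(\pi,\nu)\lesssim\mathrm{KL}(\pi,\nu)\lesssim a^{-1}\int\{\partial_t\log(\pi/\nu)\}^2\,\pi .
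\end{equation}
This combines the Bakry--\'Emery criterion, the Holley--Stroock perturbation lemma and the Otto--Villani theorem (Bobkov, Gentil and Ledoux, 2001; Bakry, Gentil and Ledoux, 2014, Chapters 5 and 9).

\emph{Step 1: the accumulated bias belongs to $\cB$.} Smoothing changes $\hat p_j$ by $O(h_0^s)$ and $\partial_t\hat p_j$ by $O(h_0^{s-1})$, uniformly. The $\tilde p_j$ are still conditional densities and satisfy (C1) with a larger $L$. Their $C^{s+1}$ norms in $t$ are $\lesssim1/h_0$. Write $\tilde S=\sum_j\tilde S_j$ with $\tilde S_j=\partial_t\tilde\ell_j$. As functions of $t$, and uniformly in $\bx$, the composition estimate gives $\|\tilde S_j\|_{C^1}\lesssim1$ and $\|\tilde S_j\|_{C^s}\lesssim1/h_0$.

Put $\epsilon_j=h_0^{s-1}+h_0^{-1}\sum_{i\in N_j}e_i$, with $N_0=\{0\}$. By (\ref{event}), $\sum_j\epsilon_j^2\lesssim dh_0^{2s-2}$, and so $\sum_j\epsilon_j\lesssim dh_0$. From (\ref{interp}) with $u=h_0$,
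\begin{equation}\label{eps}
\|\tilde S_j-\partial_t\ell_j\|_2+\|\tilde f_{N_j}-f_{N_j}\|_\infty\lesssim\epsilon_j,\qquad\|(\log\hat f_T)'-(\log f_T)'\|_2\lesssim\epsilon_0 .
\end{equation}
Define $b^*(t)=\E_t\tilde S(t,\bX)$. A score is centred under its own law, so
\[
b^*(t)=\sum_j\int\tilde S_j(t,\bx_{N_j})\,(f_{N_j}-\tilde f_{N_j})(t,\bx_{N_j})\,d\bx_{N_j}.
\]
Thus $\|b^*\|_\infty\lesssim dh_0$, and the product estimate gives $\|b^*\|_{C^s}\lesssim\sum_j(\epsilon_j/h_0+1)\lesssim d$. Hence $b^*\in\cB$ for $M_2$ large. With $\psi=\partial_t\log f$, Lemma \ref{l:mix} and (\ref{eps}) give
\begin{equation}\label{fisher}
\E\{(\tilde\psi-b^*-\psi)^2(T,\bX)\}\lesssim\sum_j\epsilon_j^2\lesssim dh_0^{2s-2}.
\end{equation}

\emph{Step 2: approximation of the conditional law.} We claim that for every $b\in\cB$,
\begin{equation}\label{approx}
\int\big\{H^2(\pi_\bx,\nu_\bx^b)+d\,W_2^2(\pi_\bx,\nu_\bx^b)\big\}f_\bX(\bx)\,d\bx\lesssim h_0^{2s-2}+\|b-b^*\|_2^2/d .
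\end{equation}
Since $\|Q_{\hat\vt}-Q_\vt\|_\infty\lesssim\sum_j\epsilon_j\lesssim dh_0$, (\ref{Q}) gives $\kappa d\,(t_{\hat\vt}(\bX)-T)^2\le Z+O(dh_0)$. So for fixed $w_0$ and small $h_0$, $\PP(T\notin I(\bX))\lesssim d^{-k}$ for every $k$.

Under $\tilde f$ and given $T=u$, the mean of $\partial_u\tilde S(u,\bX)$ is minus the variance of $\tilde S(u,\bX)$. By Lemma \ref{l:geo}(ii) this variance is $\gtrsim\sum_j\|\partial_t\tilde p_j(u,\cdot)\|_2^2$, which is $\gtrsim d$ because $\hat\vt\in\cP_\kappa$. By (\ref{eps}), passing to $P_t$ changes the mean by $O(d|t-u|+dh_0)$. Hence there are constants $c_1,w_0>0$ such that $\E_t\partial_u\tilde\psi(u,\bX)\le-3c_1d$ for almost every $u$ with $|u-t|\le2w_0$. For such $u$, Lemma \ref{l:mix} gives $\E_t(\partial_u\tilde\psi+2c_1d)_+\lesssim de^{-cd}$. When $T\in I(\bX)$, all points of $I(\bX)$ are within $2w_0$ of $T$. By Markov's inequality, the set
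\[
\mathcal X=\Big\{\bx:\ \int_{I(\bx)}\big(\partial_u\tilde\psi(u,\bx)+2c_1d\big)_+du\le1,\quad\int_{I(\bx)}\pi_\bx\ge\tfrac12\Big\}
\]
therefore satisfies $\PP(\bX\notin\mathcal X)\lesssim d^{-k}$ for every $k$.

For $b\in\cB$, interpolation between $\|b\|_\infty$ and $\|b\|_{C^2}$ gives $\|b'\|_\infty\lesssim d\sqrt{h_0}$, which is at most $c_1d$. So for $\bx\in\mathcal X$, inequality (\ref{lsi}) applies to $\nu_\bx^b$ with $a=c_1d$. Apply it to $\pi_\bx$ conditioned on $I(\bx)$. This density is at most $2\pi_\bx$, and its squared Hellinger and $W_2$ distances to $\pi_\bx$ are at most $\PP(T\notin I(\bx)|\bX=\bx)$. The left side of (\ref{approx}) is thus $\lesssim d^{-1}\E(\tilde\psi-b-\psi)^2+d^{1-k}$. For $k\ge s$ we have $d^{1-k}\le h_0^{2s-2}$, and (\ref{fisher}) proves the claim.

\emph{Step 3: the rough correction.} Since $P_t^u\le P_t/g_0$, Lemma \ref{l:mix} gives $\E_t^u\{\tilde S(t,\bX)-b^*(t)\}^2\lesssim d$. Let $w(t)$ be the length of the full interval used at $t$, with $w(t)=1$ if there is none. The nodes are separated by a fixed fraction of $w(t)$, so the Lagrange weights are bounded. They depend only on the pairs $(Y_i,\Delta_i)$. The mean squared error at $t$ is therefore $\lesssim d+d^2\E w(t)^{2s}$. Now $\PP(w(t)>2^{-l})\le2\lceil s\rceil\exp(-cn2^{-l})$, so $\E w(t)^{2s}\lesssim n^{-2s}$. Projection onto the convex set $\cB\ni b^*$ does not increase the error. Hence
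\begin{equation}\label{rough}
\E\|\check b-b^*\|_2^2\lesssim d+d^2n^{-2s}.
\end{equation}
By (\ref{approx}), the quantiles of $\nu_\bx^{\check b}$ have loss $O_p(d^{-1/2}+n^{-s})$. This settles the case $d\ge n^{2s}$.

\emph{Step 4: the final correction.} Let $d<n^{2s}$. By (\ref{rough}), for $M_3$ large, $b^*\in\cB'$ outside an event of probability $\eta/3$. Condition on the second part of the sample and assume this. The net has log-cardinality $\lesssim\varrho^{-1/s}=nd\varrho^2$. Lemma \ref{l:sel} and (\ref{approx}) give
\[
\int H^2(\pi_\bx,\nu_\bx^{\hat b})f_\bX(\bx)\,d\bx=O_p(h_0^{2s-2}+d\varrho^2).
\]
The right side of (\ref{approx}) is bounded on $\cB'$. Together with Lemma \ref{l:conc}, this shows that
\[
\int\!\!\int\{t-t_\vt(\bx)\}^2(\pi_\bx+\nu_\bx^{\hat b})(t)\,dt\,f_\bX(\bx)\,d\bx\lesssim1/d .
\]
By (\ref{elem}) with $t_0=t_\vt(\bx)$ and Cauchy--Schwarz, $\cL(\hat m)=O_p(d^{-1/2}h_0^{s-1}+\varrho)$. The two terms are equal at $d=n^{(3s+1)/(s+1)}$, which gives the second and third lines of Theorem \ref{main}. \qed

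\subsection*{Proof of Theorems \ref{main} and \ref{general}: lower bounds}

Take $C\equiv1$, $f_T\equiv1$ and the independence copula. Fix a smooth function $\chi$ with values in $[0,1]$ and support in $(0,1)$, such that $\chi(u)=u$ on $[1/4,3/4]$. When $1/w$ is an integer, put $I_k=[kw,(k+1)w)$ and $\chi_k(t)=\chi(t/w-k)$ for $0\le k<1/w$. Fix a smooth $\varphi_0\ne0$ with support in $(0,1/2)$ and integral zero. Take it so small that $\gamma(t)\varphi_0(x)$ has $C^s$ norm at most $1/4$ for all functions $\gamma$ used below. If every $p_j$ equals $1+\gamma(t)\varphi_0(x)$ for $x\le1/2$, and $\gamma'\ge1/2$, then (C4) holds with $\kappa_0=\|\varphi_0\|_2^2/4$.

\subsubsection*{Independent perturbations of the covariates}

Let $1/w=4\lceil\min(\sqrt d,1/h_0)\rceil$, so that $h\lesssim w$ and $nh^{2s+1}w\lesssim1$. Split $[1/2,1]$ into $\lceil1/h\rceil$ equal cells. For $l\ge1$, let $\varphi_l$ be a dilated copy, supported in the $l$-th cell, of a fixed smooth function with integral zero and supremum norm one. For $\omega=(\omega_{jkl})$ with entries in $[-1,1]$ put
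\[
p_j^\omega(t,x)=1+\gamma(t)\varphi_0(x)+\alpha\sum_k\sum_{l\ge1}\omega_{jkl}\chi_k(t)\varphi_l(x).
\]
With $a$ a small constant, we consider two cases:
\begin{itemize}
\item[(a)] $\gamma(t)=t$, $\ \alpha=ah^s$, $\ r=\alpha/(w\sqrt d)$;
\item[(b)] $\gamma(t)=\cos(4\pi t)$, $\ \alpha=a\min(h^s,d^{-1/2})$, $\ r=\alpha\sqrt d$.
\end{itemize}
Condition (C1) holds in both cases, and (C4) holds in case (a). We prove the lower bound $r$. Case (a) gives the first two lines of Theorem \ref{main}, and case (b) gives Theorem \ref{general}.

The laws of $\bX$ for different $\omega$ may be nearly singular, so the loss is not a fixed metric. We therefore treat the evaluation point as an additional observation. Draw the entries of $\omega$ independently with density $\cos^2(\pi u/2)$ on $[-1,1]$, as is customary with the van Trees inequality (Gill and Levit, 1995). Given $\omega$, draw the sample $\mathcal D$ and an independent pair $(T,\bX)$ from $f^\omega$. From now on $k$ is the index with $T\in I_k$. Let $e_{jkl}=d^{-1/2}\varphi_l(X_j)$, and let the entries of $e$ for the other time cells be zero. Then $|e|\le1$. Put $\omega'=\omega+\epsilon e$, where $\epsilon$ is a small constant.

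\emph{Step 1: the shift is hard to detect.} Given $(T,\bX)$, the entries of $\omega$ are still independent. The density of $\omega_{jkl}$ is multiplied by $1+\alpha u\chi_k(T)\varphi_l(X_j)$ and the others are unchanged, so all have bounded Fisher information. Given $\omega$, the scores of $\mathcal D$ for the different entries are centred and uncorrelated, with variances $\lesssim n\alpha^2wh\lesssim1$. Let $g$ be the conditional density of $(\omega,\mathcal D)$, extended by zero. Then $\sqrt g$ is Lipschitz in $\omega$, and $\int(e\cdot\nabla_\omega\sqrt g)^2\lesssim|e|^2\le1$. Integrating along the shift shows that the laws of $(\omega,\mathcal D,T,\bX)$ and $(\omega',\mathcal D,T,\bX)$ are within $O(\epsilon)$ in Hellinger distance, and hence in total variation.

\emph{Step 2: two events.} Let $G$ be the event that $T/w-k\in[3/8,5/8]$ and $\sum_j\sum_{l\ge1}\varphi_l^2(X_j)\ge c_2d$. This sum is at most $d$, and for a suitable $c_2>0$ its mean given $(\omega,T)$ is at least $2c_2d$. So $\PP(G)\ge g_1:=c_2/4$.

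Let $I^*=\{t\in[0,1]:|t-T|\le d^{-1/2}/64\}$. On $G$, the interval $I^*$ lies in the part of $I_k$ where $\chi_k$ is linear and at least $1/4$. Let $E(\omega)$ be the event that $|\omega|_\infty\le1$ and $\pi_\bX^\omega\ge c_3\sqrt d$ on $I^*$. In case (b) we also require $\|\pi_\bX^\omega-\pi_\bX^0\|_1\le1/4$. We show that $\PP(E(\omega)^c)\le g_1/8$ if $c_3$ and $a$ are small.

Given $(\omega,T)$, the statistic $\hat\gamma=\sum_j\varphi_0(X_j)/(d\|\varphi_0\|_2^2)$ has mean $\gamma(T)$ and variance $\lesssim1/d$. The set
\[
\{t:\ |\gamma(t)-\hat\gamma|\le Md^{-1/2},\ |\gamma'(t)|\ge1/M\}
\]
depends only on $\bX$, has length $\lesssim M^2d^{-1/2}$, and contains $T$ with probability $1-O(1/M)$. Hence $\PP(\pi_\bX^\omega(T)<u\sqrt d)\lesssim1/M+uM^2$ for all $M\ge1$ and $u>0$. For $t\in I^*$, the variable $\partial_t\log f^\omega(t,\bX)$ has conditional variance $\lesssim d$ and conditional mean $O(d|t-T|)=O(\sqrt d)$. The oscillation of $\log\pi^\omega_\bX$ on $I^*$ therefore has bounded mean. Finally, in case (b), $\E\|\pi_\bX^\omega-\pi_\bX^0\|_1\lesssim\alpha\sqrt d\le a$ by (\ref{elem}) and Lemma \ref{l:geo}(iii). Markov's inequality gives the claim.

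\emph{Step 3: the shift moves the quantiles.} Work on $G\cap E(\omega)\cap E(\omega')$, and write $\pi=\pi_\bX^\omega$ and $\bar\pi=\pi_\bX^{\omega'}$. Then $\bar\pi\propto\pi\exp\{\Xi(\chi_k)\}$, where
\[
\Xi(y)=\sum_j\sum_{l\ge1}\log\frac{1+\alpha\omega'_{jkl}\varphi_l(X_j)y}{1+\alpha\omega_{jkl}\varphi_l(X_j)y}.
\]
We have $\Xi(0)=0$ and $\Xi'(y)\gtrsim\epsilon\alpha d^{-1/2}\sum_{j,l}\varphi_l^2(X_j)$. So $\Xi'\ge\beta:=c\,\epsilon\alpha\sqrt d$ on $[0,1]$.

In case (a), use the identity
\[
\int\chi_k(\bar\pi-\pi)=\frac12\int\!\!\int\{\chi_k(t)-\chi_k(u)\}\{\bar\pi(t)\pi(u)-\pi(t)\bar\pi(u)\}\,dt\,du .
\]
The integrand is at least $\beta\{\chi_k(t)-\chi_k(u)\}^2\min\{\bar\pi(t)\pi(u),\pi(t)\bar\pi(u)\}$. Restricting to $I^*\times I^*$ bounds the integral below by $c\beta/(w^2d)$. Since $\chi_k$ has Lipschitz constant $O(1/w)$, we get $W_1(\pi,\bar\pi)\gtrsim\beta/(wd)\asymp\epsilon r$.

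In case (b), the normalising constant is $\mathcal Z=\int\pi e^{\Xi(\chi_k)}\ge1+c\beta$, and $\bar\pi=\pi/\mathcal Z$ outside $I_k$. The density $\pi_\bX^0$ has period $1/2$, and $w\le1/4$. So $\pi_\bX^0$ gives mass at least $1/2$, and $\pi$ gives mass at least $1/4$, to the points at distance $1/8$ or more from $I_k$. As $\beta\lesssim1$,
\[
W_1(\pi,\bar\pi)\ge\int\mathrm{dist}(t,I_k)\,(\pi-\bar\pi)(t)\,dt\ge\frac{1-1/\mathcal Z}{32}\gtrsim\epsilon r .
\]

\emph{Step 4: conclusion.} Fix $\epsilon$ so that the total variation distance in Step 1 is at most $g_1/4$, and write the lower bound of Step 3 as $2c_4r$. For any estimator, let $B(\omega)$ be the event $\int|\hat m_\tau(\bX)-m_\tau^\omega(\bX)|\,d\tau<c_4r$. On $G$, the events $E(\omega)\cap B(\omega)$ and $E(\omega')\cap B(\omega')$ are disjoint. Hence
\[
g_1\le2\PP(E(\omega)^c)+2\PP(B(\omega)^c)+g_1/4,
\]
and $\PP(B(\omega)^c)\ge g_1/4$. With probability at least $g_1/8$ we then have $\PP(B(\omega)^c|\omega,\mathcal D)\ge g_1/8$, which implies $\cL(\hat m)\ge c_4g_1r/8$. So $\cR_\eta\gtrsim r$ for $\eta<g_1/8$.

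\subsubsection*{A common perturbation of the time scale}

Let $d\ge n^{(3s+1)/(s+1)}$, so that $d\ge n^{7/3}$. Put $1/w=\lceil\min\{(nd)^{1/(2s+1)},n\}\rceil$. We prove the lower bound $w^s$, which gives the last two lines of Theorem \ref{main}. For $\omega\in\{0,1\}^{1/w}$ let
\[
p_j^\omega(t,x)=1+\gamma_\omega(t)\varphi_0(x),\qquad\gamma_\omega(t)=t+aw^s\sum_k\omega_k\chi_k(t).
\]
For small $a$, each $\gamma_\omega$ is an increasing bijection of $[0,1]$, and (C1) and (C4) hold.

The variable $\gamma_\omega(T)$ has density $1+O(w^{s-1})$, and the law of $\bX$ given $\gamma_\omega(T)$ does not depend on $\omega$. So $f_\bX^\omega\ge f_\bX^0/2$, and the density of $\gamma_\omega(T)$ given $\bX=\bx$ is $\pi_\bx^0\{1+O(w^{s-1})\}$. Let $\cL_0$ be the $L_1$ distance for the measure $d\tau\,f_\bX^0(\bx)\,d\bx$. By (\ref{elem}) and Lemma \ref{l:conc},
\[
\cL_0(m^\omega,\gamma_\omega^{-1}\circ m^0)\lesssim w^{s-1}d^{-1/2}\le n^{-1/6}w^s .
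\]
Under this measure $m_\tau^0(\bx)$ is uniform on $[0,1]$. Therefore
\[
\cL_0(\gamma_\omega^{-1}\circ m^0,\gamma_{\omega'}^{-1}\circ m^0)=\|\gamma_\omega^{-1}-\gamma_{\omega'}^{-1}\|_1=\|\gamma_\omega-\gamma_{\omega'}\|_1=a\|\chi\|_1w^{s+1}|\omega-\omega'|_1 .
\]
If $|\omega-\omega'|_1=1$, then $H^2(f^\omega,f^{\omega'})\lesssim w\min(1,dw^{2s})\lesssim1/n$. The Hellinger affinity of the two samples is thus bounded away from zero. By Assouad's lemma (Tsybakov, 2009, Section 2.7), for every estimator $\hat\omega$ there is an $\omega$ with $\E|\hat\omega-\omega|_1\ge c/w$. Since $|\hat\omega-\omega|_1\le1/w$, it exceeds $c/(2w)$ with probability at least $c/2$. Take for $\hat\omega$ the minimiser of $\cL_0(\hat m,\gamma_\omega^{-1}\circ m^0)$. The triangle inequality gives $\cL(\hat m)\ge\cL_0(\hat m,m^\omega)/2\gtrsim w^s$ with probability at least $c/2$. \qed

\subsection*{Proof of Theorem \ref{dependent}}

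\emph{Upper bound.} The claim is trivial for bounded $d$, so we may assume that $h_1=\max\{h_0,d^{-1/(2s)}\}$ is small. Note that $d\ge h_1^{-2}$. Let $\hat\vt$ now minimise $\int\|\mu_t(\vt)-\check\mu_t\|_\HH^2\,dt$ over $\cP_\kappa$, with $\hat f_T\equiv1$. The first part of Lemma \ref{l:pilot} and Lemma \ref{l:geo}(i) give $\E\|\hat\vt-\vt\|^2\lesssim1+dh_0^{2s}\lesssim dh_1^{2s}$. So (\ref{event}) holds with $h_1$ in place of $h_0$.

Carry out steps (1)--(3) of Section \ref{s:high} with $h_1$ in place of $h_0$. Steps 1--3 of their analysis use only (\ref{event}), the smallness of the bandwidth and the inequality $d\ge h_1^{-2}$, and they involve the censoring only through (C3$'$). Hence the quantiles of $\nu_\bx^{\check b}$ have loss $O_p(d^{-1/2}+n^{-s})$.

\emph{Lower bound.} Since (C3) implies (C3$'$), Theorem \ref{main} gives $\cR_\eta\gtrsim n^{-s}$. For the other term, let $\gamma_0(t)=t$ and $\gamma_1(t)=t+ad^{-1/2}\chi(t)$, and put
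\[
f^i(t,\bx)=\gamma_i'(t)\prod_j\{1+\gamma_i(t)\varphi_0(x_j)\},\qquad i=0,1 .
\]
For small $a$ both densities satisfy (C1) and (C4). They have the same marginal $f_\bX$, and $m^1=\gamma_1^{-1}\circ m^0$. As above, $\cL_0(m^0,m^1)=a\|\chi\|_1d^{-1/2}$.

Under $f^i$, and given $(T,\bX)$, set $C=1$ with probability $\min(f^0,f^1)/f^i$ evaluated at $(T,\bX)$, and $C=0$ otherwise. By Lemma \ref{l:geo}(iii), $\int|f^0-f^1|(t,\bx)\,d\bx\lesssim a$ for every $t$. As $g_0<1$, condition (C3$'$) holds for small $a$. In both models the uncensored observations have sub-density $\min(f^0,f^1)$. The censored ones have $Y=0$ and covariate sub-density $f_\bX-\int\min(f^0,f^1)\,dt$. The two laws of the data are therefore identical. Under at least one of them, any estimator has loss at least $a\|\chi\|_1d^{-1/2}/2$ with probability at least $1/2$. \qed

\end{document}
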